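# Outlier-Robust DRO from Loss Moments Alone: An Optimal Algorithm and a Hardness Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) with an $\epsilon$-fraction of outliers is statistically possible, with dimension-free error, as soon as the *values* of the loss have bounded moments. The DORO estimator of Zhai et al. attains this guarantee. Li, Diakonikolas and Diakonikolas refuted the heuristic proposed for computing it and left its tractability open. We show that, for convex losses, the answer depends on the domain.

On the Euclidean ball, we give a polynomial-time algorithm for $f$-divergence ambiguity sets that uses $\tilde O(d/\epsilon)$ samples and assumes nothing about gradients. Its error is minimax optimal for every $f$-divergence under two moments, and for the $\chi^2$-divergence under any number of moments.

On polytopes, we show that unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm noticeably outperforms an arbitrary feasible point. This holds for every fixed $\epsilon>0$, for linear losses, and under tail bounds as strong as desired, short of boundedness. The same reduction rules out dimension-free guarantees for Wasserstein-robust SVMs with general transport norms.

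## 1 Introduction

DRO protects a model against distribution shift by minimizing its worst-case loss over an ambiguity set. Divergence-based ambiguity sets do this by moving weight onto high-loss examples. This makes them well suited to subpopulation shift and especially vulnerable to outliers. We study them in the following standard model.

**Definition 1.1 (Strong contamination).** An *$\epsilon$-corrupted* sample from $P_0$ is obtained by drawing $N$ independent points from $P_0$ and letting an adversary, who sees them, overwrite at most $\epsilon N$ of them.

Let $\Theta\subset\mathbb R^d$ be convex, let $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ be convex with $f(1)=0$, and let $\rho\ge0$. Given corrupted data, we wish to solve

$$\min_{w\in\Theta}R(w),\qquad R(w)=\sup\Big\{\mathbb E_Q[\ell(w;\xi)]\;:\;Q\ll P_0,\ \mathbb E_{P_0}f\big(\tfrac{dQ}{dP_0}\big)\le\rho\Big\}.\tag{1}$$

This includes ordinary risk minimization, $\chi^2$-DRO, and Conditional Value-at-Risk ($\mathrm{CVaR}_\alpha$, where $f$ is $0$ on $[0,1/\alpha]$ and $+\infty$ elsewhere).

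**Assumption 1.2 (Loss moments).** Each $\ell(\cdot;\xi)$ is convex and nonnegative on $\Theta$. For known $m\ge2$ and $\sigma$, we have $\mathbb E_{P_0}[\ell(w;\xi)^m]\le\sigma^m$ for all $w\in\Theta$.

Zhai et al. [ZDKR21] showed, under Huber contamination, that moment bounds of this kind suffice statistically. The minimizer of their *DORO risk* has error $O(\sigma\epsilon^{1-1/m})$ for CVaR and $O(\sigma\epsilon^{1/2-1/m})$ for $\chi^2$, and both rates are optimal. The DORO risk is nonconvex, however.

Li, Diakonikolas and Diakonikolas [LDD25] gave a counterexample to the algorithm proposed for minimizing it, and pointed out that no efficient substitute is known. Their own algorithm handles a different setting, Wasserstein-1 DRO for Lipschitz generalized linear models. Like the other efficient methods for robust convex optimization [DKK+19, PSBR20, GLZW25], it relies on a bound on the covariance of the *gradients*. This leaves the following question.

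> *Can a polynomial-time algorithm attain the guarantee of DORO when only the values of the loss have bounded moments?*

On the Euclidean ball, and hence on any ellipsoid, the answer is yes.

**Theorem 1.3 (Informal; see Theorem 4.1 and Lemma 4.2).** *Let $\Theta$ be the unit ball. Under Assumption 1.2, a polynomial-time algorithm given $\tilde O(d/\epsilon)$ corrupted samples solves (1) with dimension-free error. For $m=2$, the error is minimax optimal up to a universal constant, for every $f$ and $\rho$. In particular, it is $O(\sigma\sqrt\epsilon/\alpha)$ for $\mathrm{CVaR}_\alpha$. For $\chi^2$-DRO and every $m>2$, it is the optimal $O_{m,\rho}(\sigma\epsilon^{1/2-1/m})$.*

On general domains, no nontrivial guarantee is possible.

**Theorem 1.4 (Informal; see Theorem 5.1).** *Fix any $\epsilon,\gamma>0$. Let the loss be linear and nonnegative on an explicit polytope. Suppose that under $P_0$ every feasible point has loss at most $1/\epsilon$ always and at most $1+\gamma$ with probability $1-\gamma$, while some feasible point has loss identically zero. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm given $\epsilon$-contaminated data finds a point whose loss is at most $1-\gamma$ on even a $\gamma$-fraction of the population.*

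Since $\gamma$ may be chosen after $\epsilon$, these losses satisfy any prescribed moment or sub-Gaussian bound with $\sigma=O(1)$. The DORO minimizer has error tending to zero with $\epsilon$, whereas efficient algorithms have error close to $1$. The hardness comes entirely from contamination: without outliers, one empirical linear program solves the problem. By contrast, sub-Gaussian tails make Euclidean robust mean estimation tractable at nearly the optimal rate [DHPT25].

Section 5.2 derives two consequences. First, Theorem 1.3 fails, unless $\mathrm{NP}=\mathrm{RP}$, if the second moment of the loss is replaced by its variance. Second, the guarantee of [LDD25] has no analogue for general transport norms.

### 1.1 Technical Overview

**From loss moments to subgradients.** By convexity, a bound on loss values gives a bound on gradients, but that bound blows up near the boundary. Staying at distance $\eta$ from the boundary costs $\sigma\eta$ and leaves gradient error $\sigma\sqrt\epsilon/\eta$. A black-box use of existing algorithms therefore gives only $\sigma\epsilon^{1/4}$.

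We instead estimate the gradient in a local norm adapted to the boundary, and add an outward tilt to the estimate. The result may be far from every true subgradient. Nevertheless, it satisfies the subgradient inequality on the whole ball with the optimal additive error. To handle distribution shift, we apply this construction to each upper tail of the loss and mix the results.

**Hardness.** A reduction must produce an instance in which the clean data are well behaved at *every* feasible point, without knowing which data are clean. We start from a constraint system with a unique solution $z$ and let $\Theta$ be its Sherali–Adams relaxation. A data point is a random set of local assignments, and it is an outlier when it contains the restriction of $z$.

Light tails then require that no feasible point often put substantial mass on a wrong local assignment. We bound this mass by the drop in a collision probability when one more variable is revealed. Choosing the number of variables from the harmonic distribution makes these drops telescope.

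## 2 Preliminaries

We write $\mathbb B$ for the Euclidean unit ball, $\|\cdot\|_2$ for the Euclidean norm, and $\|Y\|_{L^m}=(\mathbb E|Y|^m)^{1/m}$. The letter $C$ denotes a universal constant that may change from line to line. The algorithm uses real arithmetic. It accesses a sample $\xi$ through the value $\ell(w;\xi)$ and a fixed measurable subgradient $g(w;\xi)$.

### 2.1 Robust mean estimation

**Fact 2.1** ([DKP20]). *There are a constant $\epsilon_0>0$ and a deterministic polynomial-time algorithm $\mathsf{RobustMean}$ with the following property. Let $\epsilon\le\epsilon_0$, and draw $N\ge Cp\log(2p)/\epsilon$ independent points from a distribution on $\mathbb R^p$ with covariance $\preceq vI$. With probability at least $1-e^{-\epsilon N}$, on every $3\epsilon$-corruption of these points, $\mathsf{RobustMean}$ returns the mean up to Euclidean error $C\sqrt{v\epsilon}$.*

This combines their bound on the existence of a stable subset with their stability-based filter.

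### 2.2 Smooth and strong PCPs

Paradise [Par20] constructed smooth, strong, canonical PCPs for NP. Applied to formulas with at most one satisfying assignment, they give the following statement, whose use in reductions was proposed in [FKS19].

**Fact 2.2** ([Par20]). *There are constants $k$ and $\kappa>0$, and a polynomial-time map from Boolean formulas $\varphi$ to lists of constraints on $n$ Boolean variables, such that:*

1. *Each constraint reads at most $k$ variables, and each variable is read by at most a $k/n$ fraction of the constraints.*
2. *(NO case.) If $\varphi$ is unsatisfiable, every assignment violates at least a $\kappa$ fraction of the constraints.*
3. *(YES case.) If $\varphi$ has exactly one satisfying assignment, then some $z\in\{0,1\}^n$ satisfies all constraints, and every $x$ violates at least a $\kappa\Pr_i[x_i\ne z_i]$ fraction of them.*

**Fact 2.3** ([VV86]). *If a randomized polynomial-time algorithm always rejects unsatisfiable formulas and accepts uniquely satisfiable ones with probability at least $2/3$, then $\mathrm{NP}=\mathrm{RP}$.*

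## 3 Problem Formulation and a Subgradient Oracle

In Sections 3 and 4, $\Theta=\mathbb B$ and $\epsilon\le\epsilon_0$. For simplicity, $J=1/\epsilon$ and $\epsilon N$ are integers.

### 3.1 Equivalent DRO Reformulation

We use the standard quantile representation of law-invariant risks [Kus01]. Let $q_w:(0,1)\to[0,\infty)$ be the nonincreasing rearrangement of $\ell(w;\xi)$ under $P_0$. Markov's inequality gives $q_w(t)\le\sigma t^{-1/m}$.

Given an independent uniform $U\in(0,1)$, define the *rank* of $(\xi,U)$ at $w$ by

$$t=\Pr_{\xi'}[\ell(w;\xi')>\ell(w;\xi)]+U\Pr_{\xi'}[\ell(w;\xi')=\ell(w;\xi)].$$

The rank is uniform on $(0,1)$, and $\ell(w;\xi)=q_w(t)$ almost surely.

Let $\mathcal B$ be the set of nonincreasing $b:(0,1)\to[0,\infty)$ with $\int b=1$ and $\int f(b)\le\rho$. Then

$$R(w)=\sup_{b\in\mathcal B}\int_0^1b\,q_w .$$

Here "$\le$" is the Hardy–Littlewood inequality. For "$\ge$", use the density $\mathbb E[b(t)\mid\xi]$, which is feasible by Jensen's inequality.

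Set $m'=m/(m-1)$ and $\nu=\frac12-\frac1m$. Our error bounds are expressed through

$$\omega_0=\sup_{b\in\mathcal B}\Big(\int_0^\epsilon b^{m'}\Big)^{1/m'},\qquad \omega=\omega_0+\nu\sqrt\epsilon\,\sup_{b\in\mathcal B}\int_\epsilon^1t^{\nu-1}b(t)\,dt.$$

We assume that they are finite. Taking $b\equiv1$ shows that $\omega_0\ge\epsilon$. Hölder's inequality gives

$$\int_0^\epsilon b\,q_w\le\sigma\omega_0\qquad\text{for all } b\in\mathcal B,\ w\in\mathbb B.\tag{2}$$

**Example 3.1.**

- If $m=2$, then $\omega=\omega_0$ for every ambiguity set.
- For $\mathrm{CVaR}_\alpha$ with $\epsilon\le\alpha$, we have $\omega\le2\sqrt\epsilon\,\alpha^{-1/2-1/m}$.
- For $f(x)=(x-1)^2$, we have $\int b^2\le1+\rho$, so Hölder's inequality gives $\omega\le C\sqrt{m(1+\rho)}\,\epsilon^{1/2-1/m}$.

Let $\mathcal B_J\subset\mathcal B$ consist of the functions that take a constant value $b_j$ on each block $((j-1)\epsilon,j\epsilon]$. For such $b$, put $\lambda_j(b)=b_j-b_{j+1}\ge0$, with $b_{J+1}=0$. Define

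$$V_j(w)=\int_0^{j\epsilon}q_w,\qquad e_j=\sigma\sqrt\epsilon\,(j\epsilon)^\nu.$$

Note that $V_j(w)\ge\mathbb E[\ell(w;\xi)\mathbb 1_E]$ for every event $E$ of probability $j\epsilon$.

**Lemma 3.2.** *For all $w\in\mathbb B$,*

$$R(w)-2\sigma\omega_0\le\sup_{b\in\mathcal B_J}\sum_j\lambda_j(b)V_j(w)\le R(w).$$

*Moreover, every $b\in\mathcal B_J$ satisfies $\sum_j\lambda_j(b)e_j\le\sigma\omega$ and $\sum_j\lambda_j(b)\le1/\epsilon$.*

*Proof.* For $b\in\mathcal B_J$ we have $\sum_j\lambda_j(b)V_j(w)=\int bq_w$, which gives the upper bound.

Given $b\in\mathcal B$, its block average $\bar b$ lies in $\mathcal B_J$ by Jensen's inequality. By (2), the first block contributes at most $\sigma\omega_0$ to $\int(b-\bar b)q_w$. Block $j\ge2$ contributes at most $\epsilon\, b(\epsilon)\,[q_w((j-1)\epsilon)-q_w(j\epsilon)]$, where $q_w(1):=0$. These terms sum to $\epsilon\, b(\epsilon)q_w(\epsilon)\le\int_0^\epsilon bq_w\le\sigma\omega_0$.

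For $b\in\mathcal B_J$, summation by parts gives

$$\sum_j\lambda_j(b)e_j=\sigma\Big(b_1\epsilon^{1/m'}+\nu\sqrt\epsilon\int_\epsilon^1t^{\nu-1}b\Big)\le\sigma\omega.$$

Finally, $\sum_j\lambda_j(b)=b_1\le1/\epsilon$. ∎

### 3.2 Local Geometry of the Ball

For $\|w\|_2<1$, define

$$s=1-\|w\|_2^2,\qquad H=\frac Is+\frac{ww^\top}{s^2},\qquad\|v\|_w=\sqrt{v^\top Hv}.$$

The operator norm of $H^{1/2}$ is $1/s$. Let

$$X(\xi)=\big(\ell(w;\xi),\,H^{-1/2}g(w;\xi)\big)\in\mathbb R^{d+1}.$$

**Lemma 3.3.** *(a) For every unit vector $e$, we have $\|e\cdot X\|_{L^m}\le7\sigma$.*

*(b) For every $u\in\mathbb B$, we have $\|u-w\|_w\le1-w\cdot(u-w)/s$.*

*Proof.* (a) If $\|v\|_w\le1/3$, then $\|w\pm v\|_2^2\le1-s+2s/3+s/9<1$. Convexity and nonnegativity give

$$|g(w;\xi)\cdot v|\le\ell(w+v;\xi)+\ell(w-v;\xi).$$

Hence every unit marginal of $H^{-1/2}g$ has $L^m$ norm at most $6\sigma$. The first coordinate of $X$ adds at most $\sigma$.

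(b) Let $v=u-w$ and $a=w\cdot v/s$. Then $\|v\|_2^2=\|u\|_2^2-\|w\|_2^2-2w\cdot v\le s(1-2a)$. Thus $a\le1/2$, and $\|v\|_w^2\le1-2a+a^2=(1-a)^2$. ∎

Part (b) bounds the local distance by an *affine* function of $u$. This is why a tilt can absorb the estimation error.

### 3.3 Inexact Subgradient Oracle

The algorithm attaches an independent uniform tie-breaker $U_i$ to each received sample, once, at the start. The adversary acts before these are drawn. Giving each overwritten point the tie-breaker of its replacement, we see that the clean pairs $(\xi_i,U_i)$ are i.i.d.

> **Algorithm 1: Tilted subgradient at $w$**
>
> 1. Compute $X_i$ for each received sample. Sort by decreasing loss, breaking ties by increasing $U_i$. Let $I_j$ be the first $j\epsilon N$ indices.
> 2. For $j=1,\dots,J$, let $(\hat a_j,\hat y_j)=\mathsf{RobustMean}\big(\{X_i\mathbb 1_{i\in I_j}\}_{i=1}^N\big)$.
> 3. Set $h_j=H^{1/2}\hat y_j+C_1e_j\,w/s$, where $C_1$ is the constant in (4).
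> 4. Find $b\in\mathcal B_J$ maximizing $\sum_j\lambda_j(b)\hat a_j$ to within $\sigma\epsilon$.
> 5. Output $h=\sum_j\lambda_j(b)h_j$.

Step 4 is a convex program in $J$ variables. We assume that it is solvable in polynomial time, as it is for CVaR, $\chi^2$ and the other usual divergences.

**Proposition 3.4.** *Fix $w$ with $\|w\|_2\le1-\epsilon/2$, and let $N\ge Cd\log(2d)/\epsilon$. With probability at least $1-4Je^{-\epsilon N/3}$ over the clean pairs, for every $\epsilon$-corruption, Algorithm 1 returns $h$ with $\|h\|_2\le G:=C\sigma/\epsilon^2$ and*

$$R(u)\ge R(w)+h\cdot(u-w)-C\sigma\omega\qquad\text{for all }u\in\mathbb B.\tag{3}$$

*Proof.* Let $t_i$ be the ranks at $w$ of the clean pairs. By the Chernoff and Bernstein inequalities and Fact 2.1, the following hold for all $j\le J$ with the stated probability:

- (i) At most $2\epsilon N$ ranks lie in $((j-1)\epsilon,j\epsilon]$.
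- (ii) $\big|\#\{i:t_i\le j\epsilon\}-j\epsilon N\big|\le\sqrt j\,\epsilon N$.
- (iii) The conclusion of Fact 2.1 holds for the i.i.d. vectors $X(\xi_i)\mathbb 1_{t_i\le j\epsilon}$.

*Matching empirical and population tails.* Fix $j$. The sort orders the uncorrupted samples by increasing rank. So there is $j'\in\{1,\dots,J\}$ such that $I_j$ contains every uncorrupted index of rank at most $(j'-1)\epsilon$, and none of rank above $j'\epsilon$.

By (i), the input in Step 2 is then a $3\epsilon$-corruption of $\{X(\xi_i)\mathbb 1_{t_i\le j'\epsilon}\}$. Comparing counts and using (ii), we get $|j-j'|\le3+\sqrt{j'}$. It follows that

$$j/5\le j'\le9j,\qquad|j-j'|\le12\sqrt j.$$

*Estimating one tail.* Let $(a,y)=\mathbb E[X\mathbb 1_{t\le j'\epsilon}]$, so that $a=V_{j'}(w)$. By Lemma 3.3(a) and Hölder's inequality, $X\mathbb 1_{t\le j'\epsilon}$ has covariance at most $49\sigma^2(j'\epsilon)^{2\nu}I$. Thus (iii) gives

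$$\|(\hat a_j,\hat y_j)-(a,y)\|_2\le C_1e_j\tag{4}$$

for a universal constant $C_1$. For any $u\in\mathbb B$, convexity of the loss gives

$$V_{j'}(u)\ge\mathbb E[\ell(u;\xi)\mathbb 1_{t\le j'\epsilon}]\ge V_{j'}(w)+(H^{1/2}y)\cdot(u-w).$$

Combining this with (4) and Lemma 3.3(b),

$$\begin{aligned}h_j\cdot(u-w)&\le(H^{1/2}y)\cdot(u-w)+C_1e_j\Big(\|u-w\|_w+\frac{w\cdot(u-w)}s\Big)\\&\le V_{j'}(u)-V_{j'}(w)+C_1e_j.\end{aligned}$$

We may replace $j'$ by $j$, because at every point of $\mathbb B$,

$$|V_j-V_{j'}|\le|j-j'|\,\epsilon\,\sigma\,(\epsilon\min(j,j'))^{-1/m}\le27e_j.$$

Therefore

$$|\hat a_j-V_j(w)|\le Ce_j,\qquad h_j\cdot(u-w)\le V_j(u)-V_j(w)+Ce_j.\tag{5}$$

*Mixing the tails.* By the first bound in (5) and Lemma 3.2, the function $b$ chosen in Step 4 satisfies $\sum_j\lambda_j(b)V_j(w)\ge R(w)-C\sigma\omega$. It also satisfies $\sum_j\lambda_j(b)V_j(u)\le R(u)$. Multiplying the second bound in (5) by $\lambda_j(b)$ and summing over $j$ proves (3).

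Finally, $\|\hat y_j\|_2\le C\sigma$, $e_j\le\sigma$ and $s\ge\epsilon/2$. Hence $\|h_j\|_2\le C\sigma/\epsilon$, and $\|h\|_2\le C\sigma/\epsilon^2$ by Lemma 3.2. ∎

## 4 Algorithm and Analysis

The iterates depend on the data, so we query the oracle only on the finite grid

$$\Gamma=\tfrac{\epsilon^3}{\sqrt d}\mathbb Z^d\cap(1-\tfrac\epsilon2)\mathbb B.$$

We have not tried to optimize the running time.

> **Algorithm 2: Projected descent with tilted subgradients**
>
> Set $w_1=0$ and $T=\epsilon^{-6}$. For $r=1,\dots,T$:
>
> 1. Round $w_r$ coordinatewise to $\tilde w_r\in\Gamma$, and let $h^{(r)}$ be the output of Algorithm 1 at $\tilde w_r$.
> 2. Let $w_{r+1}$ be the projection of $w_r-h^{(r)}/(G\sqrt T)$ onto $(1-\epsilon)\mathbb B$.
>
> Output $\hat w=\frac1T\sum_r\tilde w_r$.

**Theorem 4.1.** *Suppose that Assumption 1.2 holds on $\mathbb B$ and that $\epsilon\le\epsilon_0$. Given an $\epsilon$-corrupted sample of size $N\ge C(d\log(d/\epsilon)+\log(1/\tau))/\epsilon$, Algorithm 2 runs in time $\mathrm{poly}(N)$. With probability at least $1-\tau$, its output satisfies*

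$$R(\hat w)\le\inf_{u\in\mathbb B}R(u)+C\sigma\omega.$$

*Proof.* We have $|\Gamma|\le(3\sqrt d/\epsilon^3)^d$. By a union bound, with probability at least $1-\tau$ the conclusion of Proposition 3.4 holds at every point of $\Gamma$.

Fix $u\in\mathbb B$ and let $u'=(1-\epsilon)u$. Projection is nonexpansive, so

$$\|w_{r+1}-u'\|_2^2\le\|w_r-u'\|_2^2-\frac{2\,h^{(r)}\cdot(w_r-u')}{G\sqrt T}+\frac1T.$$

Summing over $r$ gives $\frac1T\sum_rh^{(r)}\cdot(w_r-u')\le G/\sqrt T=G\epsilon^3$. We also have $\|\tilde w_r-w_r\|_2\le\epsilon^3/2$. By (3) and the convexity of $R$,

$$R(\hat w)-R(u')\le\frac1T\sum_rh^{(r)}\cdot(\tilde w_r-u')+C\sigma\omega\le2G\epsilon^3+C\sigma\omega.$$

Here $G\epsilon^3=C\sigma\epsilon\le C\sigma\omega$.

It remains to compare $u'$ with $u$. Convexity gives $R(u')\le R(u)+\epsilon R(0)$. For each $b\in\mathcal B$ the function $bq_0$ is nonincreasing, so (2) gives $\epsilon R(0)\le\sigma\omega_0$. ∎

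The next lemma is the usual two-point argument, stated for an arbitrary ambiguity set.

**Lemma 4.2 (Lower bound).** *For every $f$, $\rho$, $m$, $N$ and every algorithm, there is a one-dimensional instance satisfying Assumption 1.2 on which the error is at least $\sigma\omega_0/40$ with probability at least $0.45$.*

*Proof.* Since the functions in $\mathcal B$ are nonincreasing, there is $b\in\mathcal B$ with $\beta:=(\int_0^{\epsilon/10}b^{m'})^{1/m'}\ge\omega_0/20$. For uniform $t$, let

$$Y=\sigma\,(b(t)/\beta)^{m'-1}\,\mathbb 1_{t\le\epsilon/10}.$$

Then $\|Y\|_{L^m}=\sigma$ and $\mathbb E[b(t)Y]=\sigma\beta$.

Take $\ell(w;\xi)=(|\xi|+w\xi)/2$ on $[-1,1]$, and let $P_\pm$ be the law of $\pm Y$. The corresponding objectives satisfy $R_\pm(w)\ge\sigma\beta(1\pm w)/2$ and $\min R_\pm=0$.

By Markov's inequality, with probability at least $0.9$ at most $\epsilon N$ samples are nonzero, and the adversary sets them all to zero. On the all-zero input, one of the events $\hat w\ge0$ and $\hat w\le0$ has probability at least $1/2$. The first gives error at least $\sigma\beta/2$ under $P_+$, and the second gives the same under $P_-$. ∎

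Since $\omega=\omega_0$ when $m=2$, Theorem 4.1 is then optimal for every ambiguity set. For $\chi^2$ and $m>2$, Example 3.1 matches the minimax rate of [ZDKR21].

For CVaR with $m>2$, we obtain order $\sqrt\epsilon$ and do not reach the statistical rate $\epsilon^{1-1/m}$. Beating $\sqrt\epsilon$ efficiently and without dimension dependence is open under $m$ moments even for Euclidean mean estimation [HL19, HT26].

## 5 Hardness on General Domains

We give the algorithm the entire contaminated distribution

$$P_{\rm train}=(1-\epsilon)P_0+\epsilon P',$$

as an explicit list of points and rational probabilities. It can therefore draw as many samples as it likes. A sample of size $N\ge C/\epsilon$ from $P_{\rm train}$ is, with high probability, a $2\epsilon$-corrupted sample from $P_0$. So the result also applies to Definition 1.1.

**Theorem 5.1.** *Fix rational $\epsilon,\gamma\in(0,1/2)$. The input is a polytope $\Theta$, given by linear constraints, together with $P_{\rm train}$. The loss is $\ell(w;\xi)=w\cdot\xi$, and it is promised that:*

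1. *$0\le\ell(w;\xi)\le1/\epsilon$ for all $w\in\Theta$ and all $\xi$ in the support;*
2. *$\Pr_{P_0}[\ell(w;\xi)>1+\gamma]\le\gamma$ for all $w\in\Theta$;*
3. *some $w^*\in\Theta$ has $\ell(w^*;\xi)=0$ almost surely under $P_0$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, with probability at least $2/3$ on every such instance, a point $\hat w\in\Theta$ with $\Pr_{P_0}[\ell(\hat w;\xi)\le1-\gamma]\ge\gamma$.*

For every $f$ and $\rho$ we have $R(w^*)=0$ and $R(\hat w)\ge\mathbb E_{P_0}\ell(\hat w;\xi)$. So no efficient algorithm guarantees error below $(1-\gamma)^2$ in (1). On the other hand, every feasible point has expected loss at most $1+\gamma+\gamma/\epsilon$.

The tail condition is sharp. For any positive nonincreasing function $\psi$, choosing $\gamma\le\psi(1/\epsilon)$ ensures that $\Pr_{P_0}[\ell>x]\le\psi(x)$ for all $x\ge2$. If instead the clean linear losses always lie in $[0,2]$, we can discard every sample that violates this somewhere on $\Theta$, using two linear programs per sample. The remaining outliers then change average losses by only $O(\epsilon)$.

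### 5.1 The Reduction

Take the constraints from Fact 2.2 and a constant $L$ to be chosen later. Let $\Theta$ be their Sherali–Adams polytope [SA90] of level $L+k$. A point $\mu\in\Theta$ lists a distribution $\mu_I$ on $\{0,1\}^I$ for each $I\subseteq[n]$ with $|I|\le L+k$, subject to two conditions:

- The distributions have consistent marginals.
- If a constraint reads the variables in $I$, then $\mu_I$ is supported on assignments that satisfy it.

This polytope has polynomial size. In the YES case it contains the point $\mu^z$ consisting of point masses at the restrictions of $z$.

For a tuple $S\in[n]^t$, write $\mu_S$ and $z_S$ for the objects indexed by its underlying set. Call an assignment $y$ to $S$ *wrong* if $y\ne z_S$. In the NO case, call every assignment wrong. For uniform $S\in[n]^t$, define

$$\mathrm{col}_t=\mathbb E_S\sum_y\mu_S(y)^2,\qquad\mathrm{bad}_t=\mathbb E_S\sum_{y\text{ wrong}}\mu_S(y)^2.$$

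**Lemma 5.2.** *Let $\Lambda=1+k/\kappa$. In both the YES and NO cases, every $\mu\in\Theta$ satisfies*

$$\sum_{t=1}^L\frac{\mathrm{bad}_t}t\le\Lambda.$$

*Proof.* We show that

$$\mathrm{bad}_t\le\Lambda t\,(\mathrm{col}_{t-1}-\mathrm{col}_t).\tag{6}$$

The lemma follows by telescoping, since $\mathrm{col}_0=1$ and $\mathrm{col}_L\ge0$.

Fix $S'\in[n]^{t-1}$ and an assignment $y$ with $\mu_{S'}(y)>0$. Let $p_i$ be the probability that variable $i$ equals $1$ under $\mu_{S'\cup\{i\}}$ conditioned on $y$. Put

$$\eta_i=\min(p_i,1-p_i)\le2p_i(1-p_i).$$

Appending $i$ to $S'$ splits the mass of $y$ in proportions $p_i$ and $1-p_i$. This remains true when $i\in S'$. Hence

$$\mathrm{col}_{t-1}-\mathrm{col}_t=\mathbb E_{S'}\sum_y\mu_{S'}(y)^2\,\mathbb E_i[2p_i(1-p_i)]\ge\mathbb E_{S'}\sum_y\mu_{S'}(y)^2\,\mathbb E_i\eta_i.\tag{7}$$

Let $\hat x$ be obtained by rounding each $p_i$ to the nearest bit. Suppose that $\hat x$ violates a constraint on the variables $I$. The conditional distribution $\mu_{S'\cup I}(\cdot\mid y)$ always satisfies that constraint, so it always differs from $\hat x$ somewhere in $I$. A union bound gives $\sum_{i\in I}\eta_i\ge1$. By item 1 of Fact 2.2, $\hat x$ therefore violates at most a $k\,\mathbb E_i\eta_i$ fraction of the constraints.

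*NO case.* Item 2 of Fact 2.2 gives $\mathbb E_i\eta_i\ge\kappa/k$. By (7),

$$\mathrm{bad}_t=\mathrm{col}_t\le\mathrm{col}_{t-1}\le\Lambda(\mathrm{col}_{t-1}-\mathrm{col}_t).$$

*YES case.* Item 3 gives $\Pr_i[\hat x_i\ne z_i]\le(k/\kappa)\,\mathbb E_i\eta_i$. Let $r_i$ be the conditional probability that variable $i$ differs from $z_i$. Then $r_i^2\le\eta_i+\mathbb 1_{\hat x_i\ne z_i}$, so $\mathbb E_ir_i^2\le\Lambda\,\mathbb E_i\eta_i$.

A wrong assignment to $S$ differs from $z$ in at least one of the $t$ positions, and these positions are exchangeable. Thus

$$\mathrm{bad}_t\le t\,\mathbb E_{S'}\sum_y\mu_{S'}(y)^2\,\mathbb E_ir_i^2.$$

Together with (7), this gives (6). ∎

Let $Z_L=\sum_{t=1}^L1/t$. We define $P_{\rm train}$ by the following experiment.

1. Choose $t\in\{1,\dots,L\}$ with probability $1/(tZ_L)$, and then choose $S\in[n]^t$ uniformly.
2. Form a set $A$ by including each assignment to $S$ independently with probability $\epsilon$.
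3. Output the vector $\xi$ with entry $1/\epsilon$ in the coordinates $(S,y)$ for $y\in A$, and zero elsewhere.

Thus $\ell(\mu;\xi)=\mu_S(A)/\epsilon\in[0,1/\epsilon]$. The distribution has polynomial-size support and is computed without knowing $z$.

In the YES case, let $P_0$ be its law conditioned on $z_S\notin A$. This event has probability exactly $1-\epsilon$ for every $(t,S)$. Hence $P_{\rm train}=(1-\epsilon)P_0+\epsilon P'$, and the conditioning does not change the law of $(t,S)$. Moreover, $\ell(\mu^z;\xi)=0$ under $P_0$.

**Lemma 5.3.** *Let $\delta=\Lambda/(\epsilon Z_L)$. For every $\mu\in\Theta$,*

$$\text{YES:}\quad\mathbb E_{P_0}\big[(\ell(\mu;\xi)-1)_+^2\big]\le\delta,\qquad\qquad\text{NO:}\quad\mathbb E_{P_{\rm train}}\big[(\ell(\mu;\xi)-1)^2\big]\le\delta.$$

*Proof.* Condition on $(t,S)$. Under the distribution named in each case,

$$\ell(\mu;\xi)=\frac1\epsilon\sum_{y\text{ wrong}}\mu_S(y)\mathbb 1_{y\in A},$$

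and the indicators are independent with mean $\epsilon$. The conditional mean is $1-\mu_S(z_S)\le1$ in the YES case and exactly $1$ in the NO case. The conditional variance is at most $\epsilon^{-1}\sum_{y\text{ wrong}}\mu_S(y)^2$. Averaging over $(t,S)$ and applying Lemma 5.2 proves both bounds. ∎

*Proof of Theorem 5.1.* Since $Z_L\to\infty$, we can choose a constant $L$ with $\delta\le\gamma^3/2$. In the YES case all three promises hold, the second by Lemma 5.3 and Markov's inequality.

Suppose that an algorithm as in the theorem exists. Given $\varphi$, construct $\Theta$ and $P_{\rm train}$, and run the algorithm for its allotted time. Accept exactly when it returns $\hat w\in\Theta$ with

$$\mathbb E_{P_{\rm train}}\big[(\ell(\hat w;\xi)-1)^2\big]>\delta.$$

This test takes polynomial time. By Lemma 5.3, it never accepts in the NO case. In the YES case, a successful output makes the left side at least $(1-\epsilon)\gamma^3>\delta$. Fact 2.3 now gives $\mathrm{NP}=\mathrm{RP}$. ∎

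**Remark 5.4.** The DORO risk of $w$ is its smallest DRO risk over all $(1-\epsilon)$-subpopulations of $P_{\rm train}$. In the YES case its minimum is $0$. In the NO case, every such subpopulation has $\Pr[\ell\le1-\gamma]\le\gamma$ at every feasible point, so the DORO risk is at least $(1-\gamma)^2$. The DORO objective itself is therefore hard to approximate.

### 5.2 Applications: Bounded Variance and Wasserstein SVMs

One might expect Theorem 4.1 to need only a bound on the variance of the loss. This is false, even on the ball.

**Corollary 5.5.** *Fix rational $\epsilon\in(0,1/2)$. Consider nonnegative, efficiently computable convex losses on a Euclidean ball with $\mathrm{Var}_{P_0}(\ell(w;\xi))\le2$ for all $w$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm solves (1) to error $1/2$ under $\epsilon$-contamination.*

*Proof.* Take the instance of Section 5.1 with $\gamma=1/6$, and any ball containing $[0,1]^d\supseteq\Theta$. With $M=2^L/(\epsilon^2\gamma)$, define

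$$\tilde\ell(w;\xi)=\min_{\mu\in\Theta}\big\{\mu\cdot\xi+M\|w-\mu\|_2^2\big\}.$$

This loss is convex and nonnegative. Its value and gradient are given by a convex quadratic program. Under $P_0$, it vanishes at $\mu^z$.

Let $\pi(w)$ be the projection of $w$ onto $\Theta$. Every $\mu\in\Theta$ satisfies $\|w-\mu\|_2^2\ge\|w-\pi(w)\|_2^2+\|\mu-\pi(w)\|_2^2$. Hence

$$0\le\pi(w)\cdot\xi+M\|w-\pi(w)\|_2^2-\tilde\ell(w;\xi)\le\frac{\|\xi\|_2^2}{4M}\le\frac\gamma4.$$

Lemma 5.3 and nonnegativity give $\mathbb E_{P_0}(\pi(w)\cdot\xi-1)^2\le1+\delta$. So $\mathrm{Var}_{P_0}\tilde\ell\le(\sqrt{1+\delta}+\gamma/4)^2\le2$.

If $\hat w$ has error at most $1/2$, then $\mathbb E_{P_0}[\pi(\hat w)\cdot\xi]\le1/2+\gamma/4<(1-\gamma)^2$. Thus $\pi(\hat w)$ is a successful output in Theorem 5.1. ∎

We now turn to the setting of [LDD25]. For a transport norm $\|\cdot\|$ on the covariates, with labels held fixed, the Wasserstein-1 robust SVM objective equals [SKM19]

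$$F(w)=\mathbb E_{P_0}(1-y\,w\cdot x)_++\rho\|w\|_*.$$

The error bound $O(\sigma\|w^*\|_2\sqrt\epsilon)$ of [LDD25] measures both $\sigma$ and $w^*$ in the Euclidean norm. The intrinsic version would measure them in the geometry of the ambiguity set. For general norms, no such bound can be attained efficiently, whatever its dependence on $\epsilon$.

**Corollary 5.6.** *Fix rational $\epsilon,\gamma,\rho\in(0,1/2)$. Let the input include a polyhedral transport norm that, along with its dual, is computable by linear programming. Suppose that $\mathbb E_{P_0}(w\cdot x)^2\le2\|w\|_*^2$ for all $w$, and that $\min F\le\rho$, so that $\|w^*\|_*\le1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds $\hat w$ with $F(\hat w)\le F(0)-\gamma$ under $\epsilon$-contamination.*

*Proof.* Use the construction of Section 5.1 with $\delta\le\rho^2\gamma^2/2$, rejecting immediately if $\Theta$ is empty. Let $e_\emptyset$ be the unit vector of the coordinate $\mu_\emptyset=1$. Set $y=1$ and $x=e_\emptyset-\xi$, so that $\mu\cdot x=1-\ell(\mu;\xi)$ on $\Theta$. Define

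$$\|x\|=\max\Big\{\max_{\mu\in\Theta}|\mu\cdot x|,\ \epsilon\delta\|x\|_\infty\Big\}.$$

The dual unit ball is the convex hull of $\pm\Theta$ and the coordinate vectors scaled by $\pm\epsilon\delta$. Each of these scaled vectors has inner product at most $\delta$ in absolute value with every data point. By Lemma 5.3 and convexity, every $w$ with $\|w\|_*\le1$ satisfies

$$\text{YES:}\quad\mathbb E_{P_0}(w\cdot x)^2\le1+\delta,\qquad\qquad\text{NO:}\quad\mathbb E_{P_{\rm train}}(w\cdot x)^2\le\delta.$$

In the YES case we also have $F(\mu^z)\le\rho$, so the promises hold.

Accept when $\|\hat w\|_*\le1/\rho$ and $\mathbb E_{P_{\rm train}}(\hat w\cdot x)^2>\delta/\rho^2$. This never happens in the NO case. In the YES case, $F(\hat w)\le1-\gamma$ implies $\|\hat w\|_*\le1/\rho$ and $\mathbb E_{P_0}[\hat w\cdot x]\ge\gamma$. Then $\mathbb E_{P_{\rm train}}(\hat w\cdot x)^2\ge(1-\epsilon)\gamma^2>\delta/\rho^2$, and Fact 2.3 applies. ∎

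## 6 Additional Related Work

**Robust optimization and DRO.** Efficient robust convex optimization was initiated in [DKK+19, PSBR20]. Gao et al. [GLZW25] obtained near-optimal rates under bounded gradient covariance, also using a grid to handle adaptivity. Assumption 1.2 implies no such gradient bound. For example, $\ell(w;\xi)=(1+\xi(w_1-1))_+$ lies in $[0,1]$ on $\mathbb B$ for every $\xi\ge0$, however heavy the tail of $\xi$. Nietert et al. [NGS23, NGS24] treat Wasserstein ambiguity under moment bounds on the data. Their error grows with the dimension of the features on which the loss depends.

**Hardness in robust statistics.** Bernholt [Ber06] proved NP-hardness of computing particular robust estimators. Under the Small-Set Expansion Hypothesis, Hardt and Moitra [HM13] proved hardness of robust subspace recovery, and Hopkins and Li [HL19] proved hardness of the certification tasks behind robust mean estimation. Theorem 5.1 applies to every estimator and assumes only $\mathrm{NP}\ne\mathrm{RP}$. Maximizing a quadratic form over a polytope is known to be hard to approximate [BR95, Bri02]. That obstructs filtering, but it does not provide a clean distribution that is well behaved at every feasible point.

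**Sources of the techniques.** The local norm in Section 3.2 is, up to constants, that of the Dikin ellipsoid. Lemma 3.3(b) is a form of a standard inequality for logarithmically homogeneous barriers [NN94]. These tools have been used in bandit optimization to control gradient estimates [AHR08] and to cancel their deviations [LLWZ20]. The conditioning step in Lemma 5.2 is in the spirit of [FK00, BRS11].

## 7 Conclusion

Bounded loss moments make contaminated DRO statistically solvable on every domain, but its computational complexity depends on the domain. On the ball, they suffice for an efficient algorithm that is optimal for every $f$-divergence under two moments. On polytopes, no tail condition short of boundedness permits a nontrivial efficient guarantee.

Two questions remain open. The first is the best efficient rate on intermediate domains such as the cube. The second is whether $\sqrt\epsilon$ can be improved for CVaR on the ball under more than two moments.
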